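# Scalable Multi-Task Optimization: When Warm Starts Are Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning and personalized federated learning train a shared model together with one local model for each of $n$ tasks. Warm-start methods keep all local models in memory, while cold-start methods recompute them at every visit. Whether the storage is needed for the optimal dependence on the condition numbers has been open. We settle this question, up to logarithmic factors, for smooth strongly convex problems in high dimension. Let $\kappa_x$ and $\kappa_y$ be the shared and local condition numbers, and let $d$ be the local dimension. With all local models stored, the optimal number of gradient queries is $\tilde\Theta(n\sqrt{\kappa_y}+\sqrt{n\kappa_x})$. We prove that every randomized algorithm with at most $cnd/\log^3\kappa_y$ bits needs $\Omega(n\sqrt{\kappa_y}+\sqrt{n\kappa_x\kappa_y})$ queries, even to output only the shared model. A snapshot method that stores a constant number of vectors matches this bound. For quadratic losses the separation disappears: nested snapshots attain the warm-start complexity with logarithmically many vectors.

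## 1 Introduction

Many learning problems with $n$ related tasks take the form

$$\min_{x,\,y_1,\dots,y_n}\ \frac1n\sum_{i=1}^n f_i(x,y_i),\tag{1}$$

where $x\in\mathbb R^p$ is shared and $y_i\in\mathbb R^d$ belongs to task $i$. With $f_i(x,y)=\mathrm{loss}_i(y)+\frac\lambda2\|y-x\|^2$, this is the personalized model of [1]. Other choices give partial personalization [2,3], multi-task ridge regression and mixed-effects models. Often only $x$ is wanted, because local models can be fitted from it later. Then (1) is the bilevel problem

$$\min_x\ F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\min_y f_i(x,y).\tag{2}$$

*Warm-start* methods store each $y_i$ and improve it slightly at each visit [2,3]. Their memory grows as $nd$, which is prohibitive when there are many tasks or when clients keep no state. *Cold-start* methods, such as implicit MAML [4], federated reconstruction [5] and the method of [6], refit the local model at each visit. Their memory is independent of $n$, but the cost of refitting multiplies the number of visits.

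Grazzi, Pontil and Salzo [7] asked whether warm starts can be dispensed with. For nonconvex bilevel problems, they showed that cold starts attain essentially the same dependence on the accuracy, with condition numbers treated as constants. This leaves open the dependence on the condition numbers. An algorithm could also keep sketches, quantized local models or a learned initializer. To our knowledge, no lower bound has separated such algorithms from those that store everything.

Our starting point is SCAS-ADMM of Zhao, Li and Zhou [8]. That method removes a per-sample table by solving each outer subproblem with an inner loop based on SVRG [9]. The inner loop keeps one snapshot and its averaged gradient, and recomputes per-sample quantities when they are needed. We apply this idea to the table of local models and determine how far it can go. The contributions are as follows.

- A snapshot method, cold-start SVRG (CS-SVRG), is optimal up to logarithms among **all** algorithms with at most $cnd/\log^3\kappa_y$ bits, although it stores only $O(p+d)$ numbers.
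- Warm starts are necessary for the unrestricted optimum. When $\kappa_x=\kappa_y=\kappa\ge n$, the complexity is $\tilde\Theta(n\sqrt\kappa)$ with the table and $\tilde\Theta(\sqrt n\,\kappa)$ without it.
- For quadratic losses, a multilevel version (MCS-SVRG) attains the warm-start complexity without the table.

## 2 Background

### 2.1 Convex and Smooth Functions

All norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume that every $f_i$ is $L$-smooth and that

$$f_i(x,y)-\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_y}2\|y\|^2\quad\text{is convex}.$$

Put $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$. The solution of (1) satisfies $\|(x^*,y_i^*)\|\le D$ for all $i$, where $D$ is known. An $\varepsilon$-solution is a point $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$.

We use three standard facts about a $\mu$-strongly convex function $h$ with minimizer $x^*$.

**Accelerated gradient descent (AGD)** [10]. If $h$ is $L$-smooth and $r=\sqrt{\mu/L}$, the step

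$$w=\frac{x+rv}{1+r},\quad x^+=w-\frac{\nabla h(w)}L,\quad v^+=(1-r)v+r\Big(w-\frac{\nabla h(w)}\mu\Big)$$

multiplies $h(x)-h(x^*)+\frac\mu2\|v-x^*\|^2$ by at most $1-r$.

**Loopless SVRG** [11]. Let $h=\frac1n\sum_ih_i$ with each $h_i$ convex and $L$-smooth, and let $\eta=1/(6L)$. A step draws $i$ uniformly and sets $x^+=x-\eta(\nabla h_i(x)-\nabla h_i(w)+\nabla h(w))$. With probability $1/n$, it also moves the snapshot $w$ to $x$. In expectation, it multiplies
$$\|x-x^*\|^2+4\eta^2\sum_i\|\nabla h_i(w)-\nabla h_i(x^*)\|^2$$
by at most $1-\min\{\eta\mu,1/(2n)\}$.

**Moreau envelope.** The function $\bar x\mapsto\min_x\{h(x)+\frac\alpha2\|x-\bar x\|^2\}$ has minimizer $x^*$ and condition number at most $1+\alpha/\mu$. Its gradient is $\alpha(\bar x-\mathrm{prox}(\bar x))$, where $\mathrm{prox}(\bar x)$ attains the minimum.

### 2.2 Algorithms with Bounded Memory

A query $(i,x,y)$ returns $f_i(x,y)$ and $\nabla f_i(x,y)$. Following [12], an algorithm with $M$ bits keeps a state in $\{0,1\}^M$ between queries. The next query is an arbitrary measurable function of the state, and the next state is an arbitrary measurable function of the state and the answer. These functions, and the output, may also depend on the time and on a random string, both of which are free.

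The notation $\tilde O$ hides factors polylogarithmic in $n,\kappa_x,\kappa_y,p,d,D/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability. A *word* has $\tilde O(1)$ bits. We write

$$Q_{\rm warm}=n\sqrt{\kappa_y}+\sqrt{n\kappa_x},\qquad Q_{\rm cold}=n\sqrt{\kappa_y}+\sqrt{n\kappa_x\kappa_y}.$$

## 3 Scalable Multi-Task Optimization

We treat general losses first and quadratic losses second. All proofs are in the Appendix.

### 3.1 General Strongly Convex Problems

#### 3.1.1 Algorithm

Algorithm 1 has the two-loop structure of [8], with an accelerated proximal outer loop in the manner of [13]. The local models at the snapshot are never stored. Only the average $z$ of their gradients is kept.

> **Algorithm 1: CS-SVRG**
>
> Set $\alpha=L/n$ and $\eta=1/(6(L+\alpha))$. Run AGD from $0$ on the Moreau envelope of $F$, computing each $\mathrm{prox}(\bar x)$ as follows.
>
> 1. Set $x=w=\bar x$ and $z=\frac1n\sum_iG_i(w)$.
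> 2. Repeat $\tilde O(n)$ times:
>    - draw $i$ uniformly and set $x^+=x-\eta(G_i(x)-G_i(w)+z)$;
>    - with probability $1/n$, set $w=x$ and recompute $z$;
>    - set $x=x^+$.
> 3. Return $x$.
>
> To compute $G_i(x)$, run AGD on $f_i(x,\cdot)$ from $y=0$ for $\tilde O(\sqrt{\kappa_y})$ steps. Return $\nabla_xf_i(x,y)+\alpha(x-\bar x)$ and discard $y$.

The *warm-start variant* applies the outer loop to all variables of (1), so it stores a proximal center for each $y_i$.

#### 3.1.2 Convergence Analysis

**Theorem 1.** *With probability at least $1-\delta$, CS-SVRG finds an $\varepsilon$-solution with $\tilde O(Q_{\rm cold})$ queries and $O(p+d)$ words. The warm-start variant does so with $\tilde O(Q_{\rm warm})$ queries and $O(p+nd)$ words.*

Theorem 1 combines known tools. Our main result is that neither bound can be improved beyond logarithmic factors.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n,\kappa_x,\kappa_y\ge C$ and $\min\{p,d,D/\varepsilon\}\ge(n\kappa_x\kappa_y)^C$. Suppose that a randomized algorithm makes at most $Q$ queries and finds an $\varepsilon$-solution of every instance with probability at least $2/3$.*

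*(a) Whatever its memory, $Q\ge Q_{\rm warm}/C$.*

*(b) If it has $M\le nd/(C\ln^3\kappa_y)$ bits, then $Q\ge Q_{\rm cold}/C$.*

For $p=d$, the complexity is therefore $\tilde\Theta(Q_{\rm cold})$ at every memory size from $\tilde O(d)$ up to $nd/(C\ln^3\kappa_y)$ bits. It falls to $\tilde\Theta(Q_{\rm warm})$ at $\tilde O(nd)$ bits.

In the hard instance, a task reveals information about $x^*$ only when its local model is nearly optimal. Finding $x^*$ takes $\Omega(1+\sqrt{\kappa_x/n})$ phases, each of which needs $\Omega(n)$ such tasks.

The difficulty is to show that partial information about a local model cannot shorten its recomputation. We construct a random quadratic that is solved in $c\sqrt{\kappa_y}$ queries with probability only $\exp(-\Omega(d/\ln^3\kappa_y))$. This is small enough for a union bound over all memory states. The quadratic has about equally many eigenvalues at each scale, so that a short description cannot remove any one scale.

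### 3.2 Quadratic Problems

For quadratic losses, snapshots can do more. An expensive gradient is needed only at the snapshot, and the correction can be computed in a model whose local problems are easier.

#### 3.2.1 Algorithm

Let $H_i$ be the Hessian of $f_i$. A product $H_iz=\nabla f_i(z)-\nabla f_i(0)$ takes two queries. Put $B=\mathrm{diag}(\mu_xI,\mu_yI)$ and $J=\lceil\log_4\max\{\kappa_x/n,\kappa_y\}\rceil$. For $0\le j\le J$, define the symmetric matrix $S_j$ by

$$x^TS_jx=\frac1n\sum_i\min_y\ \binom xy^{T}\big(H_i+(4^j-1)B\big)\binom xy.\tag{3}$$

Thus $S_0=\nabla^2F$. These matrices are never formed. Let $a_j=1/(J-j+1)$ and $c_j=1/(1+a_{j+1}/4)$.

> **Algorithm 2: MCS-SVRG**
>
> Starting from $x=0$, repeat $x\leftarrow x-Z_0(\nabla F(x))$ for $\tilde O(1)$ steps.
>
> The procedure $Z_J(v)$ returns $S_J^{-1}v$, computed by the inner loop of Algorithm 1. For $j<J$, the procedure $Z_j(v)$ is:
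>
> 1. compute the snapshot $w=c_jZ_{j+1}(v)$;
> 2. compute $z=v-S_jw$ in one cold-start pass over the tasks;
> 3. return $4c_jZ_{j+1}(z)$.

The coefficients are those of the degree-two Chebyshev cycle in multilevel preconditioning [14].

#### 3.2.2 Convergence Analysis

**Theorem 3.** *If every $f_i$ is quadratic, then with probability at least $1-\delta$, MCS-SVRG finds an $\varepsilon$-solution with $\tilde O(Q_{\rm warm})$ queries and $O((J+1)p+d)$ words.*

### 3.3 Comparison to Related Methods

Table 1 lists the upper bounds without logarithmic factors. Theorem 2 shows that the third and fourth rows are optimal for their memory.

**Table 1: Queries and memory for problem (2).**

| Method | Local models stored? | Queries | Memory |
|---|---|---|---|
| Joint acceleration [2,10] | Yes | $n(\sqrt{\kappa_x}+\sqrt{\kappa_y})$ | $p+nd$ |
| Nested AGD | No | $n\sqrt{\kappa_x\kappa_y}$ | $p+d$ |
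| Warm-start variant | Yes | $n\sqrt{\kappa_y}+\sqrt{n\kappa_x}$ | $p+nd$ |
| CS-SVRG | No | $n\sqrt{\kappa_y}+\sqrt{n\kappa_x\kappa_y}$ | $p+d$ |
| MCS-SVRG (quadratic) | No | $n\sqrt{\kappa_y}+\sqrt{n\kappa_x}$ | $p+d$ |

The lower bounds for finite sums [15] and personalized learning [2] do not restrict memory. The known memory–query trade-offs for nonsmooth convex optimization and feasibility [16–18] concern a single problem and memory superlinear in its dimension. The work [19] studies how many stored solutions are needed to initialize projected gradient descent on a parametric family. Theorem 2 concerns smooth strongly convex losses and allows arbitrary encodings and updates.

Our proof borrows three devices: a chain with hidden directions [15], the reduction of adaptive queries to block Krylov spaces [20], and a union bound over the states that begin a time window [21]. The new ingredients are the masking construction and the exponentially small success probability in Lemmas 4 and 5.

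## 4 Conclusion

Snapshots can replace stored local models for quadratic losses. For general smooth strongly convex losses they cannot, and neither can any other summary that is smaller than the table by a polylogarithmic factor. The lower bound assumes high dimension and inverse polynomial accuracy, and we have not optimized the logarithmic factors.

## Appendix A: Notations for Proof

Rescaling the variables and the losses changes $L$ and $D$ arbitrarily while preserving $\kappa_x$, $\kappa_y$ and $D/\varepsilon$. For the upper bounds we take $L=D=1$, and "polynomial" refers to the parameters hidden by $\tilde O$.

We use three standard concentration bounds (see, e.g., [22]).

- An $m\times k$ standard Gaussian matrix has smallest singular value below $\sqrt m-\sqrt k-s$ with probability at most $e^{-s^2/2}$.
- A standard Gaussian $\xi\in\mathbb R^d$ has $\|\xi\|>2\sqrt d$ with probability at most $e^{-d/2}$.
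- If $v$ is a uniform unit vector in $\mathbb R^m$ and $\|x\|\le1$, then $\Pr(|\langle v,x\rangle|>s)\le2e^{-ms^2/2}$.

## Appendix B: Lemmas for the Proof of Theorem 1

**Lemma 1.** *Let $V\ge0$ be $\Gamma$-Lipschitz, and let a random step $T$ satisfy $\mathbb EV(T\omega)^2\le(1-r)^2V(\omega)^2$ at every state $\omega$. Run $k$ steps from a state of value $V_0$. Suppose that each step is executed with error at most $\zeta$ whenever the current value is at most $\bar V=\sqrt{k/\delta}\,(V_0+\Gamma\zeta/r)$. Then, with probability at least $1-2\delta$, no value exceeds $\bar V$ and*
$$V_k\le\delta^{-1/2}\big((1-r)^kV_0+\Gamma\zeta/r\big).$$

*Proof.* After the first value above $\bar V$, replace all later values by zero. Minkowski's inequality gives
$$(\mathbb EV_{j+1}^2)^{1/2}\le(1-r)(\mathbb EV_j^2)^{1/2}+\Gamma\zeta.$$
Solve this recursion, then apply Markov's inequality and a union bound. ∎

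The square roots of both potentials in Section 2.1 are Lipschitz with polynomial constants. For AGD, this follows from $\|\nabla h\|^2\le2L(h-\min h)$. Hence both methods tolerate inverse polynomial errors, including rounding to words. Failures of randomized subroutines are handled by a union bound.

**Lemma 2.** *Let $\alpha_x,\alpha_y\ge0$ and the centers $\bar x,\bar y_i$ be polynomially bounded. Define*
$$h_i(x)=\min_y\Big\{f_i(x,y)+\tfrac{\alpha_y}2\|y-\bar y_i\|^2\Big\}+\tfrac{\alpha_x}2\|x-\bar x\|^2,\qquad k_y=\frac{L+\alpha_y}{\mu_y+\alpha_y}.$$
*The following can be computed to inverse polynomial accuracy, with high probability, using $O(p+d)$ words besides the centers.*

*(a) At a polynomially bounded $x$, the minimizing $y$ and $\nabla h_i(x)$, with $\tilde O(\sqrt{k_y})$ queries.*

*(b) If $\mu_x+\alpha_x\ge L/n$, the minimizer of $\frac1n\sum_ih_i$, with $\tilde O(n\sqrt{k_y})$ queries.*

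*Proof.* The problem in $y$ has condition number at most $k_y$ and a polynomially bounded solution $y(x)$. Moreover, $\nabla h_i(x)=\nabla_xf_i(x,y(x))+\alpha_x(x-\bar x)$. So AGD gives (a).

Partial minimization preserves convexity, so $h_i$ is $(\mu_x+\alpha_x)$-strongly convex. Bounding $h_i(x')$ from above with the choice $y=y(x)$ shows that it is $(L+\alpha_x)$-smooth. In (b), its condition number is therefore at most $n+1$. By Lemma 1, loopless SVRG needs $\tilde O(n)$ steps. By the Chernoff bound, these include $\tilde O(1)$ snapshot updates with high probability. Now apply (a). ∎

## Appendix C: Proof of Theorem 1

The envelope in Algorithm 1 has condition number at most $1+\kappa_x/n$. Each of its gradients costs $\tilde O(n\sqrt{\kappa_y})$ queries, by Lemma 2 with $\alpha_x=L/n$ and $\alpha_y=0$. No local centers are needed. By Lemma 1, the total is $\tilde O(n\sqrt{\kappa_y}\sqrt{1+\kappa_x/n})=\tilde O(Q_{\rm cold})$.

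For the warm-start variant, use the squared norm $\mu_x\|x\|^2+\frac{\mu_y}n\sum_i\|y_i\|^2$, in which (1) is $1$-strongly convex. Run AGD on its envelope with parameter $t=\max\{\kappa_x/n,\kappa_y\}$. This takes $\tilde O(\sqrt t)$ steps.

Each proximal point is given by Lemma 2 with $\alpha_x=t\mu_x$ and $\alpha_y=t\mu_y$, followed by one pass to recover the $y_i$. Here $k_y\le2$, so a step costs $\tilde O(n)$ queries. The total is $\tilde O(n\sqrt t)=\tilde O(Q_{\rm warm})$. ∎

## Appendix D: Lemmas for the Proof of Theorem 2

We first define a smooth maximum. Let $\phi(t)=|t|$ for $|t|\ge\frac13$, and $\phi(t)=\frac32t^2+\frac16$ otherwise. For $a,b\ge0$ with $a+b>0$, put
$$\psi(a,b)=\frac{a+b}2\Big(1+\phi\Big(\frac{a-b}{a+b}\Big)\Big)\ \ge\ \max\{a,b\}.$$

**Lemma 3.** *The function $\psi$ is symmetric, convex, continuously differentiable and nondecreasing in each argument. If $a\ge2b$, then $\psi=a$ and $\nabla\psi=(1,0)$. If $a(\cdot)$ and $b(\cdot)$ are nonnegative, convex and $L'$-smooth with $a+b\ge1$, then $\psi(a(\cdot),b(\cdot))$ is convex and $8L'$-smooth.*

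*Proof.* The function $\psi$ is the perspective of a convex $C^1$ function. Put $s=a+b$ and $t=(a-b)/s$. For $|t|\ge\frac13$, it equals $\max\{a,b\}$. For $|t|\le\frac13$, its partial derivatives are $\frac7{12}\pm\frac32t-\frac34t^2$. These are nonnegative and sum to at most $\frac76$. In this region its Hessian is $\frac3{2s}ww^T$, where $w=(1-t,-1-t)$ and $\|w\|^2\le\frac{20}9$.

The composition is convex by monotonicity. Along a unit-speed line, nonnegativity and smoothness give $(a')^2+(b')^2\le2L's$. The derivative of the composition is locally Lipschitz. Almost everywhere, its second derivative is at most
$$\tfrac76L'+\tfrac3{2s}\cdot\tfrac{20}9\cdot2L's<8L'.\qquad∎$$

Next we choose a spectrum on which polynomial approximation stays hard after some eigenvalues are deleted. For an integer $U\ge4$, put
$$\ell=\ln(eU),\qquad\theta=2+1/\ell,\qquad K=\lfloor U/4\rfloor,\qquad\lambda_u=(u/U)^\theta\quad(1\le u\le U).$$
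Note that $1/(eU^2)\le\lambda_u\le1$.

**Lemma 4.** *Let $\mathcal B\subseteq\{1,\dots,U\}$ satisfy $\sum_{u\in\mathcal B}1/u\le1/(2\ell^2)$. Every polynomial $q$ of degree at most $K$ with $q(0)=1$ satisfies*
$$\max_{u\notin\mathcal B}|q(\lambda_u)|\ge e^{-4\ell}.$$

*Proof.* Let $\mathcal G$ be the complement of $\mathcal B$. For each $u$, at most $u/(2\ell^2)$ elements of $\mathcal B$ lie in $[1,u]$. In particular, $|\mathcal G|\ge U/2\ge K+1$. Lagrange interpolation gives
$$1\le\sum_{u\in\mathcal G}|q(\lambda_u)|\,e^{-E_u},\qquad E_u=\sum_{u'\in\mathcal G\setminus\{u\}}h(u'/u),\qquad h(z)=\ln|1-z^{-\theta}|.\tag{4}$$

The function $h$ is decreasing on $(0,1)$, and it is negative and increasing on $(1,\infty)$. Fix $u\in\mathcal G$, and count the other elements of $\mathcal G$ outward from $u$.

- The $j$th element below $u$ is at most $u-j$, so its term is at least $u\int_{1-j/u}^{1-(j-1)/u}h$.
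- The $j$th element above $u$ is at least $u+j$, so its term is at least $u\int_{1+(j-1)/u}^{1+j/u}h$.

Put $b=1+|\mathcal B\cap[1,u)|$, so that $u-b$ elements of $\mathcal G$ lie below $u$. Summing these bounds and adding the negative tail gives $E_u\ge u\int_{b/u}^\infty h$.

Integration by parts and Euler's principal value integral give
$$\int_0^\infty h=\mathrm{p.v.}\!\int_0^\infty\frac{\theta\,dz}{1-z^\theta}=\pi\cot\frac\pi\theta\ge\pi^2\Big(\frac12-\frac1\theta\Big)\ge\frac3{2\ell}.$$
On $(0,1)$ we have $h(z)\le\theta\ln(1/z)$. Hence $u\int_0^{b/u}h\le\theta b\ln(eu/b)\le3\ell b$. Therefore
$$E_u\ge\frac{3u}{2\ell}-3\ell\Big(1+\frac u{2\ell^2}\Big)=-3\ell.$$
The claim follows from (4) and $U\le e^\ell$. ∎

Now assume $d\ge C_0U^2\ell^3$ for a large absolute constant $C_0$. Let $\Lambda$ be a $d\times d$ diagonal matrix whose entries are the $\lambda_u$, with multiplicities $m_u\ge d/(2u\ell)$. This is possible because $\sum_u1/u\le\ell$.

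Draw a Haar orthogonal matrix $O$ and an independent standard Gaussian vector $\xi$. Define
$$g(y)=\tfrac12\big\|\Lambda^{1/2}\big(Oy-\rho\,\xi/\|\xi\|\big)\big\|^2,\qquad\rho=32e^{6\ell}.\tag{5}$$
Let $g_1,\dots,g_n$ be independent copies of $g$. A query to task $i$ at $y$ *unlocks* that task if $g_i(y)<16$.

**Lemma 5.** *Consider a deterministic algorithm with unlimited memory that makes at most $nK/20$ queries for values and gradients of $g_1,\dots,g_n$. It unlocks more than $n/10$ distinct tasks with probability at most*
$$2^n\exp\big(-nd/(5120\,\ell^3)\big).$$

*Proof.* **Coupling.** For each task, draw $\xi$ and independent standard Gaussian vectors $z_1,z_2,\dots$ in advance, and reveal $O$ only as needed. Suppose that $O$ has been revealed on a subspace $\mathcal V$, with image $\mathcal V'$. Conditionally, it is a Haar isometry from $\mathcal V^\perp$ to $\mathcal V'^\perp$. Both subspaces start at $\{0\}$.

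Answer the $k$th query $y$ to this task in two stages.

1. If $y\notin\mathcal V$, map the normalized projection of $y$ on $\mathcal V^\perp$ to the normalized projection of $z_k$ on $\mathcal V'^\perp$, and enlarge both subspaces. This determines $e_k=Oy-\rho\xi/\|\xi\|$ and $g(y)$.
2. If $\Lambda e_k\notin\mathcal V'$, give its normalized projection on $\mathcal V'^\perp$ a fresh uniform unit preimage in $\mathcal V^\perp$, and enlarge both subspaces. This determines $\nabla g(y)=O^T\Lambda e_k$.

Each $z_k$ is independent of everything used before it. So the answers have the correct joint law, however the algorithm interleaves the tasks.

By induction, after $k$ queries,
$$\mathcal V'\subseteq\mathrm{span}\big(\{\Lambda^j\xi:1\le j\le k\}\cup\{\Lambda^jz_s:0\le j\le k,\ s\le k\}\big).$$
For $k\le K$, it follows that
$$e_k=-\frac\rho{\|\xi\|}\Big(q_0(\Lambda)\xi+\sum_{s=1}^Kq_s(\Lambda)z_s\Big)\tag{6}$$
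for some polynomials of degree at most $K$ with $q_0(0)=1$.

**An exceptional event.** Let $X_u$ consist of the $m_u$ rows of $[\xi,z_1,\dots,z_K]$ that belong to $\lambda_u$. Let $\mathcal B$ be the set of $u$ with $\sigma_{\min}(X_u)<\sqrt{m_u}/2$. The events $u\in\mathcal B$ are independent. Since $m_u\ge16(K+1)$, each has probability at most $e^{-m_u/32}$.

Call the task *exceptional* if $\|\xi\|>2\sqrt d$ or $\sum_{u\in\mathcal B}1/u>1/(2\ell^2)$. In the second case, $\sum_{u\in\mathcal B}m_u\ge d/(4\ell^3)$. By a union bound over the possible sets $\mathcal B$, a task is exceptional with probability at most
$$e^{-d/2}+2^Ue^{-d/(128\ell^3)}\le e^{-d/(256\ell^3)}.$$
These events are independent across tasks.

If the task is not exceptional, Lemma 4 gives $u\notin\mathcal B$ with $|q_0(\lambda_u)|\ge e^{-4\ell}$. Restricting (6) to the rows of $X_u$ gives
$$g(y)\ge\frac{\lambda_u}2\cdot\frac{\rho^2}{4d}\cdot\frac{m_u}4\,e^{-8\ell}\ge\frac{\rho^2e^{-8\ell}}{64\,eU^3\ell}\ge\frac{\rho^2e^{-12\ell}}{64}=16.$$
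Thus none of its first $K$ queries unlocks it.

**Counting.** Fewer than $n/20$ tasks receive more than $K$ queries. Unlocking more than $n/10$ tasks therefore requires at least $n/20$ exceptional tasks. A union bound over subsets of tasks completes the proof. ∎

## Appendix E: Proof of Theorem 2

**The instance.** Rescale so that $L=1026$. For large $C$ we have $\mu_x\le1$. Put
$$U=\lfloor(e\mu_y)^{-1/2}\rfloor,\quad\nu=n\mu_x,\quad R=\max\{1,\lfloor\nu^{-1/2}\rfloor\},\quad W=\lfloor nK/20\rfloor,$$
$$\sigma=\frac{\sqrt{\mu_x}}8,\qquad\tau=\frac\sigma{(n+1)(R+2)}.$$
Then $W=\Theta(n\sqrt{\kappa_y})$ and $R=\Theta(1+\sqrt{\kappa_x/n})$. Hence $RW=\Theta(Q_{\rm cold})$, and we may assume $Q\le RW$.

Independently draw the functions $g_i$ of (5), a uniform orthonormal family $v_1,\dots,v_R\in\mathbb R^p$, and independent uniform tasks $i_1,\dots,i_R$. Write $x_k=\langle v_k,x\rangle$ for $k\ge1$, and set $x_0=\sigma$. *Link* $k$ is the function
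$$\beta_k(x)=\tfrac12(x_{k-1}-x_k-\tau)_+^2,$$
and task $i_k$ is its *owner*. Define
$$A_i(x)=\psi\Big(1+\sum_{k:\,i_k=i}\beta_k(x),\ 8\|x\|^2\Big),$$
$$f_i(x,y)=\psi\big(A_i(x),g_i(y)\big)+g_i(y)+\tfrac{\mu_x}2\|x\|^2.$$

Any sum of distinct links is $4$-smooth, and $\mu_yI\preceq\nabla^2g_i\preceq I$. By Lemma 3, $A_i$ is $128$-smooth, and $f_i$ is $1026$-smooth with the required strong convexity.

Any sum of distinct links is also at most $\sigma^2+2\|x\|^2$. Thus $A_i(x)=8\|x\|^2$ for $\|x\|\ge1$, and $A_i(x)\le\psi(4,8)=8$ for $\|x\|\le1$. Lemma 3 gives the following masking property:

> The answer to $(i,x,y)$ does not depend on the links unless $\|x\|<1$ and $g_i(y)<16$.

**The solution.** Since $\min g_i=0$, we have $F_i=A_i+\frac{\mu_x}2\|x\|^2$. On the ball $\|x\|\le\frac14$, the function $F$ therefore equals
$$1+\frac1n\sum_k\beta_k(x)+\frac{\mu_x}2\|x\|^2.$$
Comparison with $x=0$ shows that the minimizer of this expression has norm at most $\frac18$. By convexity, it is $x^*$. Also $\|y_i^*\|=\rho$, so we may take $D=\rho+1$.

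Put $t_k=(x^*_{k-1}-x^*_k-\tau)_+$ and $t_{R+1}=0$. Optimality gives $t_k-t_{k+1}=\nu x_k^*$. Let $b_k=\max\{0,x_k^*,\dots,x_R^*\}$. Then $t_k\le\nu Rb_k$, and so $b_{k-1}\le(1+\nu R)b_k+\tau$. Hence
$$\sigma\le(1+\nu R)^R(b_R+R\tau)\le(n+1)(b_R+R\tau).$$
The last step uses $\nu R^2\le1$ when $\nu\le1$, and $R=1$ with $\nu\le n$ otherwise. It follows that
$$x_R^*\ge2\tau.\tag{7}$$

Take $\varepsilon=\tau$, so that $D/\varepsilon$ is polynomial in $n\kappa_x\kappa_y$. By averaging, fix the algorithm's random string so that it succeeds on this random instance with probability at least $2/3$. We may project its output onto the unit ball.

**Links are found in order.** Consider a modified oracle with a counter $k$, initially $0$. If $k<R$ and a query unlocks task $i_{k+1}$, the counter increases by one. The oracle then answers using only the links whose index is at most the counter.

While the counter is $k$, the history depends on the directions only through $v_1,\dots,v_k$. Given these, each later direction is uniform on the unit sphere of their orthogonal complement.

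Let $\mathcal E_1$ be the event that every query in the unit ball, and the output, satisfies $|x_j|\le\tau/2$ for all $j$ above the counter at the time it is chosen. For large $C$,
$$\Pr(\mathcal E_1^c)\le2(Q+1)R\,e^{-(p-R)\tau^2/8}\le\tfrac1{20}.$$

On $\mathcal E_1$, consider a query with $\|x\|<1$ chosen at counter $k$. Links $k+2,\dots,R$ have zero value and gradient there. Link $k+1$ is omitted only if it belongs to another task or is masked. Queries with $\|x\|\ge1$ see no links. So the modified and true runs coincide on $\mathcal E_1$. By (7), success then requires the counter to reach $R$.

**Many phases unlock many tasks.** In the modified run, let *phase* $k$ consist of the queries chosen while the counter is $k-1$. Condition on everything except $i_k,\dots,i_R$. List the distinct tasks in the order in which this phase would unlock them if the counter never increased again. This list does not depend on $i_k$.

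Hence the probability that phase $k$ is completed after unlocking at most $n/10$ distinct tasks is at most $1/10$. Let $\mathcal E_2$ be the event that this happens for at most $R/2$ phases. Markov's inequality gives $\Pr(\mathcal E_2^c)\le1/5$.

**Short windows unlock few tasks.** Assume the memory bound in (b), and condition on the directions and owners. Fix a time and a state in $\{0,1\}^M$. The next $W$ steps from this state, with the true oracle, form a deterministic algorithm specified independently of $g_1,\dots,g_n$. Each answer can be computed from one value and gradient of some $g_i$. So Lemma 5 applies.

Let $\mathcal E_3$ be the event that no run of at most $W$ steps, from any time and any state, unlocks more than $n/10$ distinct tasks. Since $\ell=O(\ln\kappa_y)$, for large $C$ we have
$$\Pr(\mathcal E_3^c)\le Q\,2^{M+n}\exp\big(-nd/(5120\,\ell^3)\big)\le\tfrac1{20}.$$
This event covers the states that actually occur, however they depend on the $g_i$.

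**Conclusion.** With probability at least $\frac23-\frac3{10}>0$, the algorithm succeeds and all three events hold. Then at least $R/2$ phases each unlock more than $n/10$ distinct tasks. By $\mathcal E_3$, each of these phases contains more than $W$ queries. Thus $Q\ge RW/2$, which proves (b).

For (a), restrict $\mathcal E_3$ to the run from the initial state, so that no memory bound is needed. The same phases give both $Q>W$ and $Q\ge Rn/20$. Hence $Q=\Omega(Q_{\rm warm})$. ∎

## Appendix F: Lemma for the Proof of Theorem 3

**Lemma 6.** *With exact subroutines, $Z_j$ is a symmetric linear map and $a_jS_j^{-1}\preceq Z_j\preceq S_j^{-1}$.*

*Proof.* Since $H_i\succeq B$,
$$H_i+(4^j-1)B\preceq H_i+(4^{j+1}-1)B\preceq4\big(H_i+(4^j-1)B\big).$$
By (3), $S_j\preceq S_{j+1}\preceq4S_j$.

The claim holds for $j=J$. Suppose that it holds for $j+1$, and write $a=a_{j+1}$. Then the eigenvalues of $Z_{j+1}S_j$ lie in $[a/4,1]$. We have
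$$Z_j=4c_jZ_{j+1}-4c_j^2Z_{j+1}S_jZ_{j+1}.$$
So $Z_j$ is symmetric, and the eigenvalues of $Z_jS_j$ have the form $4c_js(1-c_js)$ with $s\in[a/4,1]$. This expression is concave in $s$ and at most $1$. At both endpoints it equals
$$\frac a{(1+a/4)^2}\ge\frac a{1+a}=a_j.\qquad∎$$

## Appendix G: Proof of Theorem 3

An exact outer step multiplies $x-x^*$ by $I-Z_0S_0$. By Lemma 6, this contracts the $S_0$-norm by the factor $1-1/(J+1)$. Hence $\tilde O(1)$ outer steps suffice.

Apply Lemma 2 to the quadratic forms $\frac12z^TH_iz$, with zero centers, $\alpha_x=(4^j-1)\mu_x$ and $\alpha_y=(4^j-1)\mu_y$. A product with $S_j$ costs $\tilde O(n(1+2^{-j}\sqrt{\kappa_y}))$ queries. At level $J$, we have $k_y\le2$ and $\mu_x+\alpha_x\ge L/n$. Adding the linear term $-\langle v,x\rangle$ shows that $S_J^{-1}v$ costs $\tilde O(n)$ queries.

One call to $Z_0$ makes $2^j$ products with $S_j$ for each $j<J$, and $2^J$ solves at level $J$. Together with the evaluation of $\nabla F$, an outer step costs
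$$\tilde O\Big(n\sqrt{\kappa_y}+n2^J+n\sum_{j<J}\big(2^j+\sqrt{\kappa_y}\big)\Big)=\tilde O(Q_{\rm warm}).$$
Each level stores a constant number of vectors in $\mathbb R^p$, and only one local problem is active at a time. This gives the memory bound.

It remains to control the errors. All $S_j$ and $Z_j$ have polynomially bounded norms. So there is a polynomial $\Gamma$ such that one level of the recursion increases input norms and absolute errors by a factor of at most $\Gamma$. Run each subroutine to an inverse polynomial accuracy multiplied by $\Gamma^{-J}$. The iteration counts and word lengths in Lemma 2 depend polylogarithmically on the ratio of magnitude to accuracy. They therefore grow only by factors polynomial in $J$, which $\tilde O$ absorbs. Each outer step now has inverse polynomial error, and Lemma 1 completes the proof. ∎
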